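# High Dimensional Estimation of Generic Structured Parameters with Noisy Designs and Few Noise Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with noisy covariates is usually corrected with a covariance estimate computed from $m$ noise-only samples. When that covariance is unstructured, existing guarantees need $m$ to grow with the complexity of the parameter. We show that this is unavoidable in the worst case, but that far fewer samples suffice for a *generic* parameter: one whose position is drawn from the symmetries of the regularizer, independently of the design and the noise. Assume sub-Gaussian data, $n$ regression samples and a well-conditioned design covariance. For an $s$-sparse vector with entries at most $s^{-1/2}$, and $n\le p^{1-a}$ with $a>0$ fixed, a convex estimator has squared error $O(s\log p/n+\log p/m)$. For a $d\times d$ matrix of rank $r$ with singular values at most $r^{-1/2}$, Gaussian data and $n\le d^2/\log^4d$, the squared error is $O(rd/n+1/m)$. The number of noise samples then depends on neither dimension nor rank. Both rates are minimax optimal for Gaussian data when $p^a\le s\le p^{1-a}$ and $r\le d/64$, respectively. For an arbitrary norm, Gaussian data and an isotropic parameter distribution, we identify a metric entropy that governs the number of noise samples needed by the covariance step.

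## 1 INTRODUCTION

In the additive measurement error model we observe $n$ pairs $(\mathbf z_i,y_i)$ with

$$y_i=\langle\beta^*,\mathbf x_i\rangle+\epsilon_i,\qquad \mathbf z_i=\mathbf x_i+\mathbf w_i,\qquad \beta^*\in\mathbb R^p. \tag{1.1}$$

For Gaussian data these pairs do not separate the design covariance $\Sigma_{\mathbf x}$ from the noise covariance $\Sigma_{\mathbf w}$. Asiaee, Chatterjee and Banerjee [2], extending [12], showed that a parameter structured by any norm $R$ can be estimated consistently if one also observes a matrix $W_0$ whose rows are independent copies of the noise. Their $W_0$ has $n$ rows. They also noted that no lower bound showed noise information to be necessary.

This paper asks how many rows $W_0$ must have. Noise-only samples come from blank scans or repeated measurements, and are often much scarcer than regression samples. With $m$ rows, the established analysis gives a squared error of order $\omega^2/n+\omega^2/m$, where the squared Gaussian width $\omega^2$ is $s\log p$ for sparse vectors and $rd$ for low rank matrices. It suggests that calibrating the instrument is as expensive as the regression itself.

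We show that this cost arises from parameters that are aligned with the covariances. Call $\beta^*$ *generic* if $\beta^*=g\beta_0$, where $\beta_0$ is fixed and unknown, and $g$ is uniform on a symmetry group of $R$, independently of the design and the noise. For the $l_1$ norm this means a random support and random signs. For the nuclear norm it means random singular vectors. The covariances remain arbitrary, apart from bounds on their eigenvalues.

We have three findings.

First, for generic parameters with no dominant coordinate or singular value, and $n$ sufficiently below $p$, a convex estimator replaces $s\log p/m$ by $\log p/m$. It replaces $rd/m$ by $1/m$ for Gaussian data and by $\log d/m$ for sub-Gaussian data. The underlying bounds cover all norms invariant under signed permutations, their block versions, and all unitarily invariant norms.

Second, for any norm, Gaussian data and an isotropic parameter distribution, we define a *calibration dimension* $D(\eta)$. Order $D(\eta)/\eta^2$ samples suffice to make the covariance contribution to the error $O(\eta)$, and every covariance estimator needs order $D(\eta)$ noise samples to do so.

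Third, we determine the Gaussian minimax rates for sparse and low rank parameters, in the ranges given in Theorem 4. These lower bounds apply to all estimators. They show that the new rates are optimal, and that without genericity the term $\omega^2/m$ cannot be improved.

Section 2 discusses related work. Section 3 presents the estimator and its error bounds, Section 4 treats arbitrary norms, and Section 5 proves the minimax rates. Section 6 concludes.

**NOTATION AND PRELIMINARIES:** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The Gaussian width of a set is $\omega(A)=\mathbb E\sup_{v\in A}\langle v,\mathbf g\rangle$, with $\mathbf g$ standard Gaussian. An $r$-frame is a matrix with $r$ orthonormal columns. Constants $c,C>0$ depend only on the parameters $K,\kappa$ of Section 3, unless stated otherwise. We use three standard facts.

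**(F1)** ([9], with the majorizing measure theorem.) Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with sub-Gaussian norm $O(K)$. Let $A$ lie in the Euclidean ball of radius 2, let $t\ge1$, and put $\delta=(\omega(A)+\sqrt t)/\sqrt n$. With probability at least $1-2e^{-t}$,
$$\sup_{v\in A}\Big|\frac1n\sum_i\langle\xi_i,v\rangle^2-\mathbb E\langle\xi_1,v\rangle^2\Big|\le C(\delta+\delta^2).$$

**(F2)** ([13].) For $d\ge3$, a function of a uniform element of $SO(d)^2$ that is $l$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-cdt^2/l^2)$. The same holds for a uniform $r$-frame in $\mathbb R^d$ with $r<d$.

**(F3)** ([19].) If $\Sigma,\Sigma'$ have eigenvalues in $[1/2,4]$, the KL divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $C\|\Sigma-\Sigma'\|_F^2$. If $M\ge16$ distributions have pairwise divergences at most $\frac14\log M$, every test among them errs with average probability at least $1/2$ (Fano). If their parameters are $t$-separated, the average squared error of any estimator is therefore at least $t^2/8$.

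## 2 RELATED WORK

Loh and Wainwright [12] correct the LASSO by subtracting a known or estimated $\Sigma_{\mathbf w}$, and [2] extends their estimator to general norms using the framework of [4, 14]. The selectors of [5, 17] assume a diagonal noise covariance that can be estimated accurately. CoCoLasso [8] projects the corrected Gram matrix onto the positive semidefinite cone in the entrywise maximum norm. Our estimator builds on that projection. We also bound the spectrum from above, and adapt the projection norm to the structure.

The closest minimax result is due to Li, Cai and Li [11]. They study sparse regression when the design covariance comes from an external panel of size $m$, and prove a worst-case rate with the term $s\log p/m$. Our worst-case bounds are analogues of theirs and serve as a baseline. Gavish, Leeb and Romanov [10] study matrix denoising with too few noise-only samples to estimate the noise covariance.

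Generic parameter models are classical in sparse recovery [6, 18] and matrix completion [7], where they weaken the conditions on the measurements. To our knowledge they have not been used to reduce the cost of estimating a covariance. Table 1 summarizes the comparison.

**Table 1:** Squared error with $m$ noise samples and unstructured covariances. The rates are minimax under the conditions of Theorem 4, after truncation at 1.

| Structure | Worst-case parameter | Generic parameter |
|---|---|---|
| $s$-sparse vector | $\frac{s\log p}{n}+\frac{s\log p}{m}$ | $\frac{s\log p}{n}+\frac{\log p}{m}$ |
| rank $r$, size $d\times d$ | $\frac{rd}{n}+\frac{rd}{m}$ | $\frac{rd}{n}+\frac1m$ |

## 3 STRUCTURED ESTIMATION

Let $\mathbf x_i,\mathbf w_i,\epsilon_i$ be independent and centered, identically distributed across $i$, with sub-Gaussian norms at most $K$. Then $\Sigma_{\mathbf x},\Sigma_{\mathbf w}\preceq\Lambda I$ with $\Lambda=2K^2$. We assume $\Sigma_{\mathbf x}\succeq\kappa I$ and $\|\beta^*\|_2\le1$. A random $\beta^*$ is independent of all these variables and of $W_0$. Put $N=\min(n,m)$ and

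$$\hat\Gamma=\tfrac1nZ^TZ-\tfrac1mW_0^TW_0,\qquad \hat\gamma=\tfrac1nZ^T\mathbf y .$$

Given a seminorm $|||\cdot|||$ on matrices, the estimator is

$$\tilde\Gamma\in\operatorname*{argmin}_{\kappa I\preceq\Gamma\preceq\Lambda I}|||\Gamma-\hat\Gamma|||,\qquad
\hat\beta=\operatorname*{argmin}_\beta\ \tfrac12\beta^T\tilde\Gamma\beta-\hat\gamma^T\beta+\lambda R(\beta). \tag{3.2}$$

Both programs are convex. For the seminorms of Sections 3.2 and 3.3, the first is a semidefinite program of polynomial size.

Write $F=\tilde\Gamma-\Sigma_{\mathbf x}$ and $\Delta=\hat\beta-\beta^*$. Since $\Sigma_{\mathbf x}$ is feasible,

$$\|F\|_{\rm op}\le\Lambda,\qquad |||F|||\le2\,|||\hat\Gamma-\Sigma_{\mathbf x}|||. \tag{3.3}$$

Here $\hat\Gamma-\Sigma_{\mathbf x}$ is the difference of two sample covariance errors, each based on at least $N$ samples. The matrix $F$ does not involve $\mathbf y$, so it is independent of $\beta^*$.

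### 3.1 STATISTICAL PROPERTIES

Following [2, 4], let $\Psi$ be a number such that, for every possible value of $\beta^*$,

$$R(\beta^*+v)\le R(\beta^*)+\tfrac12R(v)\quad\Longrightarrow\quad R(v)\le\Psi\|v\|_2. \tag{3.4}$$

Decomposability [14] gives $\Psi=4\sqrt s$ for $s$ nonzero coordinates or groups, and $\Psi=4\sqrt{2r}$ for rank $r$. Define

$$T=\{v:\|v\|_2\le1,\ R(v)\le\Psi\},\qquad \|u\|_T=\sup_{v\in T}\langle v,u\rangle,\qquad e_n=\frac{\omega(T)+\sqrt{\log p}}{\sqrt n}.$$

Taking $v=-\beta^*$ in (3.4) shows that $\beta^*\in T$. The first two lemmas are standard in substance.

**Lemma 1 (Deterministic Error Bound)** *If $\|\hat\gamma-\tilde\Gamma\beta^*\|_T\le\zeta$ and $\lambda=2\zeta/\Psi$, then $\|\Delta\|_2\le3\zeta/\kappa$.*

*Proof.* The optimality condition for $\hat\beta$ gives
$$\kappa\|\Delta\|_2^2\le\Delta^T\tilde\Gamma\Delta\le\zeta\max\{\|\Delta\|_2,R(\Delta)/\Psi\}+\lambda\big(R(\beta^*)-R(\hat\beta)\big).$$
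If $R(\Delta)>\Psi\|\Delta\|_2$, nonnegativity of the right side implies the premise of (3.4), a contradiction. So $R(\Delta)\le\Psi\|\Delta\|_2$, and the right side is at most $3\zeta\|\Delta\|_2$. ∎

**Lemma 2** *Let $e_n\le1$. With probability at least $1-Cp^{-2}$,*
$$\|\hat\gamma-\Sigma_{\mathbf x}\beta^*\|_T\le Ce_n,\qquad \sup_{v,v'\in T}|v^T(\tfrac1nZ^TZ-\Sigma_{\mathbf z})v'|\le Ce_n .$$

*Proof.* Condition on $\beta^*$. Apply (F1) to $(\mathbf z_i,y_i)$ on $T\times\{\pm1\}$ and to $\mathbf z_i$ on $2T$, and polarize. ∎

Since $\hat\gamma-\tilde\Gamma\beta^*=(\hat\gamma-\Sigma_{\mathbf x}\beta^*)-F\beta^*$, it remains to bound $\|F\beta^*\|_T$.

**Remark 1:** Genericity does not help without the projection. If $\mathbf w\sim N(0,I)$, then for every unit vector $\beta^*$ the coordinates of $(\frac1mW_0^TW_0-I)\beta^*$ are of order $m^{-1/2}$, and its length is of order $\sqrt{p/m}$. After projection, $F\beta^*$ has bounded length. A random position of $\beta^*$ then sends most of that length into directions which $\|\cdot\|_T$ barely sees.

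### 3.2 SPARSE AND GROUP SPARSE PARAMETERS

Split the coordinates into $L=p/k$ blocks of size $k$. Let $\mathcal G$ be the group that permutes the blocks and applies a separate orthogonal map within each. For $k=1$ it is the group of signed permutations, which preserves the $l_1$, ordered weighted $l_1$ and top-coordinate norms, among others. Take $|||F|||=\max_{j,i}\|F_{ji}\|_{\rm op}$, the largest operator norm of a block.

**Theorem 1** *Let $R$ be $\mathcal G$-invariant and let $\beta^*=g\beta_0$ with $g$ uniform on $\mathcal G$. Put $b=\max_j\|\beta_{0,j}\|_2$ and $\rho=\sup_{v\in T}\sum_j\|v_j\|_2$. Suppose $e_n\le1$ and $a\in(0,1)$, and set*
$$\zeta=C\left[e_n+\rho\left(\frac ba\sqrt{\frac{k+\log p}{N}}+\sqrt{\frac{k\log p}{p^{1-a}}}\right)\right].$$
*With $\lambda=2\zeta/\Psi$, we have $\|\Delta\|_2\le3\zeta/\kappa$ with probability at least $1-Cp^{-2}$.*

*Proof.* Apply (F1) to the unit sphere of each pair of blocks, with $t=5\log p$. A union bound and (3.3) give $|||F|||\le C\sqrt{(k+\log p)/N}$ with probability at least $1-Cp^{-2}$. When $N<k+\log p$, this follows simply from $|||F|||\le\Lambda$. Since $\|u\|_T\le\rho\max_j\|u_j\|_2$, the theorem follows from Lemmas 1 and 2 and the next lemma, applied conditionally on $F$.

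**Lemma 3** *For fixed $F$ with $\|F\|_{\rm op}\le\Lambda$, with probability at least $1-p^{-2}$,*
$$\max_j\|(F\beta^*)_j\|_2\le C\left(\frac{b\,|||F|||}{a}+\sqrt{\frac{k\log p}{p^{1-a}}}\right).$$

*Proof of Lemma:* Put $\mu=b\,|||F|||$ and fix $j$. In distribution,
$$(F\beta^*)_j=\sum_l\xi_lh_l,\qquad h_l=F_{j,\phi(l)}O_l\beta_{0,l},$$
with independent random signs $\xi_l$, uniform orthogonal matrices $O_l$ and a uniform permutation $\phi$. Note that $\|h_l\|_2\le\mu$.

Replace each $h_l$ by its symmetric dilation $\begin{pmatrix}0&h_l^T\\h_l&0\end{pmatrix}$ and iterate the Golden–Thompson inequality, as in [1]. For $\theta>0$ this gives
$$\mathbb E_\xi\, e^{\theta\|\sum_l\xi_lh_l\|_2}\le(k+1)\prod_l\cosh(\theta\|h_l\|_2).$$
Use $\cosh x\le1+x^2e^x/2$ and average over the $O_l$. The expected product is at most $\prod_l(1+f_l(\phi(l)))$, where
$$f_l(i)=\frac{\theta^2e^{\theta\mu}}{2k}\|\beta_{0,l}\|_2^2\|F_{ji}\|_F^2 .$$
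Since $\sum_i\|F_{ji}\|_F^2\le k\Lambda^2$, we have $\sum_{l,i}f_l(i)\le\theta^2e^{\theta\mu}\Lambda^2/2$.

The permutation $\phi$ takes prescribed values at $t$ points with probability at most $(L-t)!/L!\le(e/L)^t$. Expanding the product therefore gives
$$\mathbb E_\phi\prod_l\big(1+f_l(\phi(l))\big)\le\prod_l\Big(1+\frac eL\sum_if_l(i)\Big)\le\exp\Big(\frac{e\Lambda^2\theta^2e^{\theta\mu}}{2L}\Big).$$
Choose $\theta=\min\{a\log p/\mu,\ (Lp^{-a}\log p)^{1/2}\}$. The exponent is then at most $C\log p$. Markov's inequality at level $C'\log p/\theta$ and a union bound over $j$ finish the proof. ∎

**Remark 2:** For the $l_1$ norm, $\rho\le4\sqrt s$ and $\omega(T)\le C\sqrt{s\log p}$. If $b\le s^{-1/2}$ and $n\le p^{1-a}$, Theorem 1 gives

$$\|\Delta\|_2^2\le\frac C{a^2}\left(\frac{s\log p}n+\frac{\log p}m\right). \tag{3.5}$$

For Group-LASSO with $s$ active groups, $b\le s^{-1/2}$ and $n\le p^{1-a}/\log p$, the same bound holds with $k+\log p$ in place of $\log p$. In both cases the noise samples pay for one active component, whatever the value of $s$.

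### 3.3 LOW RANK PARAMETERS

Let $p=d^2$ with $d\ge3$, and identify $\mathbb R^p$ with $d\times d$ matrices. Let $\mathcal G=O(d)^2$ act by $\beta\mapsto U\beta V^T$. A linear map $F$ on matrices has entries $F_{ij,kl}$. Define two rearrangements and a norm by

$$F^{(1)}_{(i,k),(j,l)}=F_{ij,kl},\qquad F^{(2)}_{(i,l),(j,k)}=F_{ij,kl},\qquad |||F|||=\frac1d\max_{t=1,2}\|F^{(t)}\|_{\rm op}.$$

This norm measures the correlation of $F$ with the maps $\beta\mapsto A\beta B$ and $\beta\mapsto A\beta^TB$, which do not increase rank. Such rearrangements are familiar from operator entanglement [21].

**Theorem 2** *Let $R$ be $\mathcal G$-invariant and let $\beta^*=g\beta_0$ with $g$ uniform on $\mathcal G$. Put $b=\|\beta_0\|_{\rm op}$ and $\rho=\sup_{v\in T}\|v\|_*$. Let $\ell=1$ if $\mathbf x$ and $\mathbf w$ are Gaussian, and $\ell=\log d$ otherwise. Suppose $e_n\le1$, and set*
$$\zeta=C\left[e_n+\rho\left(b\sqrt{\frac\ell N}+\frac{\log^2d}{\sqrt d}\right)\right].$$
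*With $\lambda=2\zeta/\Psi$, we have $\|\Delta\|_2\le3\zeta/\kappa$ with probability at least $1-Cp^{-2}$.*

*Proof.* We have $\|u\|_T\le\rho\|u\|_{\rm op}$. By (3.3) and Lemmas 1 and 2, it suffices to prove the following two lemmas. The first is applied to both $Z$ and $W_0$, and the second conditionally on $F$.

**Lemma 4** *Let $\hat\Sigma$ be the second moment matrix of $m$ i.i.d. centered vectors with covariance $\Sigma$ and sub-Gaussian norm $O(K)$. With probability at least $1-Cp^{-2}$, we have $|||\hat\Sigma-\Sigma|||\le C\sqrt{\log d/m}$. For Gaussian vectors the bound is $C/\sqrt m$.*

*Proof of Lemma:* View the samples as matrices $W_i$. The two rearrangements of $\operatorname{vec}(W)\operatorname{vec}(W')^T$ are $W\otimes W'$ and $W\otimes W'^T$.

In the sub-Gaussian case, let $q\asymp\log d$. Symmetrization and the noncommutative Khintchine inequality [15, §9.8] bound the $L^q$ norm of $md\,|||\hat\Sigma-\Sigma|||$ by
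$$C\sqrt q\,\Big\|\Big(\sum_i\|W_i\|_{\rm op}^4\Big)^{1/2}\Big\|_{L^q}\le C\sqrt{qm}\,d .$$
The last step uses the net bound $\big\|\|W_i\|_{\rm op}\big\|_{L^t}\le C(\sqrt d+\sqrt t)$. Markov's inequality gives the claim.

In the Gaussian case, let $\mathbf w'$ be an independent copy of $\mathbf w$. Then $\mathbf w\mathbf w^T-\mathbf w'\mathbf w'^T$ has the law of $\mathbf w\mathbf w'^T+\mathbf w'\mathbf w^T$. We may also add independent Gaussian vectors to make the covariance a constant multiple of $I$. By Jensen's inequality, it thus suffices to bound the moments of the operator norm of
$$Y=\sum_{i\le m}G_i\otimes G_i',$$
where all $G_i,G_i'$ are independent standard Gaussian matrices.

We use a moment comparison that can be found in [16]. For $\mathbf i\in[m]^{2q}$ let
$$\psi(\mathbf i)=\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^T\cdots G_{i_{2q-1}}G_{i_{2q}}^T),\qquad M_q=\mathbb E\operatorname{tr}(G_1G_1^T)^q .$$
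Wick's formula gives $0\le\psi(\mathbf i)\le M_q$. Since $\sum_iG_i$ has the law of $\sqrt m\,G_1$, we also have $\sum_{\mathbf i}\psi(\mathbf i)=m^qM_q$. Hence
$$\mathbb E\operatorname{tr}(YY^T)^q=\sum_{\mathbf i}\psi(\mathbf i)^2\le m^qM_q^2 .$$
For $q=d$ we have $M_q\le d(Cd)^q$. So the $L^{2d}$ norm of $\|Y\|_{\rm op}$ is at most $Cd\sqrt m$, and Markov's inequality applies. ∎

**Lemma 5** *For fixed $F$ with $\|F\|_{\rm op}\le\Lambda$, with probability at least $1-Cp^{-2}$,*
$$\|F\beta^*\|_{\rm op}\le C\big(b\,|||F|||+d^{-1/2}\log^2d\big).$$

*Proof of Lemma:* Write $\beta^*=USV^T$, where $S=\operatorname{diag}(s_t)$ holds the singular values of $\beta_0$. Realize $U,V$ as the polar factors of independent standard Gaussian matrices $G,G'$. The factor $U$ is independent of $(G^TG)^{1/2}$, whose mean is $\nu I$ with $\nu\ge c\sqrt d$. Jensen's inequality gives
$$\mathbb E\|F\beta^*\|_{\rm op}\le\frac Cd\,\mathbb E\|F(GSG'^T)\|_{\rm op}.$$

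The matrix on the right is a decoupled Gaussian chaos of order two. Its $(i,j)$ entry is $\sum_{\alpha,\alpha'}\mathcal A_{\alpha\alpha'ij}G_\alpha G'_{\alpha'}$, where $\alpha=(k,t)$, $\alpha'=(l,t')$ and
$$\mathcal A_{\alpha\alpha'ij}=\mathbf 1\{t=t'\}\,s_tF_{ij,kl}.$$
Write $[\,\cdot\mid\cdot\,]$ for the flattening of $\mathcal A$ with the indicated row and column indices. Theorem 2.5 of [3] bounds the expected operator norm of such a chaos by $C(\sigma+v\log^2d)$. Here $\sigma$ is the largest operator norm among the four flattenings in (a) and (b) below, and $v$ is the largest among the three in (c) and (d).

(a) $[i\alpha\mid j\alpha']$ and $[i\alpha'\mid j\alpha]$ are block diagonal, with blocks $s_tF^{(1)}$ and $s_tF^{(2)}$ respectively. Their norms are at most $bd\,|||F|||$.

(b) The Gram matrix of $[i\alpha\alpha'\mid j]$ is $\|\beta_0\|_2^2$ times a sum of $d$ principal submatrices of $FF^T$. The same is true of $[i\mid j\alpha\alpha']$. Their norms are at most $\Lambda\sqrt d$.

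(c) $[\alpha\alpha'\mid ij]$ has Gram matrix $\|\beta_0\|_2^2FF^T$, so its norm is at most $\Lambda$.

(d) The Gram matrices of $[\alpha\mid\alpha'ij]$ and $[\alpha'\mid\alpha ij]$ are block diagonal. Each block is $s_t^2$ times a sum of $d$ principal submatrices of $F^TF$. Their norms are at most $b\Lambda\sqrt d$.

This proves the claimed bound in expectation. The map $(U,V)\mapsto\|F(USV^T)\|_{\rm op}$ is $2\Lambda$-Lipschitz. Its mean on each of the four components of $O(d)^2$ is at most four times its overall mean. Applying (F2) on each component adds $C\sqrt{\log d/d}$. ∎

**Remark 3:** For the nuclear norm and rank $r$, we have $\rho\le4\sqrt{2r}$ and $\omega(T)\le C\sqrt{rd}$. If $b\le r^{-1/2}$ and $n\le d^2/\log^4d$, Theorem 2 gives

$$\|\Delta\|_2^2\le C\left(\frac{rd}n+\frac\ell m\right). \tag{3.6}$$

The unknown covariance has order $d^4$ free entries. Yet for Gaussian data and $n\gg rd$, any sequence $m\to\infty$ gives consistency.

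### 3.4 DESIGNS THAT DEPEND ON THE PARAMETER

When the noise is weaker than the design, only the noise has to be independent of $\beta^*$.

**Corollary 1** *In Theorem 1 or 2, allow the law of $\mathbf x$ to depend on $\beta^*$. Assume $\Sigma_{\mathbf w}\preceq\frac\kappa2I$ and $e_n\le c$. Let $\tilde\Sigma_{\mathbf w}$ be a $|||\cdot|||$-projection of $\frac1mW_0^TW_0$ onto $\{0\preceq\Sigma\preceq\frac\kappa2I\}$, and put $\Gamma=\frac1nZ^TZ-\tilde\Sigma_{\mathbf w}$. Then any minimizer of $\frac12\beta^T\Gamma\beta-\hat\gamma^T\beta$ over $R(\beta)\le R(\beta^*)$ satisfies the same error bound, up to constants, with $N$ replaced by $m$.*

*Proof.* Suppose $\Delta\ne0$. By (3.4), $\Delta/\|\Delta\|_2\in T$. Lemma 2 then gives $\Delta^T\Gamma\Delta\ge\frac\kappa4\|\Delta\|_2^2$. Optimality gives $\frac12\Delta^T\Gamma\Delta\le\langle\hat\gamma-\Gamma\beta^*,\Delta\rangle$, where
$$\hat\gamma-\Gamma\beta^*=(\hat\gamma-\Sigma_{\mathbf x}\beta^*)-(\tfrac1nZ^TZ-\Sigma_{\mathbf z})\beta^*+(\tilde\Sigma_{\mathbf w}-\Sigma_{\mathbf w})\beta^*.$$
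Lemma 2 bounds the first two terms in $\|\cdot\|_T$. The matrix $\tilde\Sigma_{\mathbf w}-\Sigma_{\mathbf w}$ is independent of $\beta^*$, so the third term is bounded exactly as $F\beta^*$ was. ∎

As in [2], this last program uses $R(\beta^*)$ and need not be convex.

## 4 NOISE SAMPLE COMPLEXITY FOR ANY NORM

Let $R$ be any norm. Let $\beta^*$ have any known law $\pi$ on the unit ball with $\mathbb E\beta^*\beta^{*T}\preceq I/p$. By Schur's lemma, this condition holds for the uniform law on any orbit in the unit ball of a compact group that acts irreducibly.

By Lemma 1, the covariance error enters the regression through the seminorm
$$\|F\|_\pi=\mathbb E_{\beta^*}\|F\beta^*\|_T .$$
Let $\mathcal B$ be the set of symmetric matrices with operator norm at most 1. Let $M(\eta)$ be the largest size of a subset of $\mathcal B$ whose pairwise $\|\cdot\|_\pi$-distances exceed $\eta$. The *calibration dimension* is

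$$D(\eta)=\frac{\log M(\eta)}p. \tag{4.7}$$

Informally, $M(\eta)$ counts the different ways in which a bounded linear map can send typical parameters to structured vectors.

**Theorem 3** *Let $\mathbf x$ and $\mathbf w$ be Gaussian, and let $\eta\in(0,1)$.*

*(i) If $N\ge D(\eta)/\eta^2$, there is a seminorm for which (3.2) gives $\|\tilde\Gamma-\Sigma_{\mathbf x}\|_\pi\le C\eta$ with probability at least $1-4e^{-pN\eta^2}$. If also $e_n\le1$ and $\delta\in(0,1)$, put $\zeta=C(e_n+\eta/\delta)$ and $\lambda=2\zeta/\Psi$. Then $\|\Delta\|_2\le3\zeta/\kappa$ with probability at least $1-\delta-4e^{-pN\eta^2}-Cp^{-2}$.*

*(ii) If $1\le m\le cD(\eta)$, then for every $n$ and every estimator $\Gamma(Z,W_0)$, there are $\Sigma_{\mathbf x},\Sigma_{\mathbf w}$ with eigenvalues in $[1/2,3/2]$ for which $\|\Gamma-\Sigma_{\mathbf x}\|_\pi\ge\eta/4$ with probability at least $1/2$.*

*Proof.* Let $\mathcal N$ be a separated set of size $M(\eta)$. By maximality it is an $\eta$-net of $\mathcal B$.

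(i) We build a minimum distance estimator in the manner of [20]. For $B\in\mathcal N$, choose a measurable $v_B(\beta)\in T$ that attains $\|B\beta\|_T$. Let $A_B$ be the symmetric part of $\mathbb E[v_B(\beta^*)\beta^{*T}]$. Then $\langle A_B,B\rangle=\|B\|_\pi$, and for every symmetric $F$,
$$|\langle A_B,F\rangle|\le\|F\|_\pi\le(\mathbb E\|F\beta^*\|_2^2)^{1/2}\le\|F\|_F/\sqrt p .$$
Hence $\|A_B\|_F\le p^{-1/2}$.

Form $A_B'$ by setting to zero the eigenvalues of $A_B$ whose modulus exceeds $1/(p\eta)$. Then
$$\|A_B-A_B'\|_*\le p\eta\|A_B\|_F^2\le\eta .$$
Define $|||F|||=\max_{B\in\mathcal N}|\langle A_B',F\rangle|$. If $F\in\mathcal B$ and $B$ is its nearest net point, then
$$\|F\|_\pi\le\eta+\langle A_B,B\rangle\le2\eta+\langle A_B,F\rangle\le3\eta+|||F|||.$$
By homogeneity, $\|F\|_\pi\le3\eta\|F\|_{\rm op}+|||F|||$ for every symmetric $F$.

For a Gaussian sample covariance based on at least $N$ samples, Bernstein's inequality gives
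$$|\langle A_B',\hat\Sigma-\Sigma\rangle|\le C\big(\|A_B'\|_F\sqrt{t/N}+\|A_B'\|_{\rm op}\,t/N\big)$$
with probability at least $1-2e^{-t}$. For $t=2pN\eta^2$ the right side is at most $C\eta$. Take a union bound over both samples and the at most $e^{pN\eta^2}$ net points. With (3.3), this proves the first claim. The second follows from Markov's inequality over $\beta^*$ and Lemmas 1 and 2.

(ii) For $B\in\mathcal N$, take $\Sigma_{\mathbf x}=I+B/2$ and $\Sigma_{\mathbf w}=I-B/2$. The law of $Z$ does not depend on $B$. The laws of $W_0$ have pairwise divergences at most $Cmp\le\frac14\log M(\eta)$. The matrices $\Sigma_{\mathbf x}$ are more than $\eta/2$ apart, so (F3) applies. ∎

**Remark 4:** Part (ii) turns estimators into entropy bounds. Applied to $\hat\Gamma$, together with (F1), it gives $D(\eta)\le C(1+\omega(T)^2)/\eta^2$. Thus the calibration dimension is always controlled by the Gaussian width. It can be far smaller: in the rank $r$ model of Remark 3, Lemmas 4 and 5 give $D(\eta)\le C/\eta^2$ whenever $\eta\ge C\sqrt{r/d}\,\log^2d$.

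## 5 MINIMAX RATES

Theorem 3(ii) concerns the covariance step only. We now prove lower bounds for all estimators of $\beta^*$. Consider Gaussian models with $\frac12I\preceq\Sigma_{\mathbf x}\preceq\frac32I$, $\Sigma_{\mathbf w}\preceq\frac32I$ and $\epsilon_i\sim N(0,1)$. The parameter classes are
$$\Theta_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_\infty\le s^{-1/2}\},\qquad \Theta_r=\{\beta:\operatorname{rank}\beta\le r,\ \|\beta\|_{\rm op}\le r^{-1/2}\}.$$
With the groups of Section 3 (and $k=1$), define
$$\mathcal R_{\rm worst}=\inf_{\hat\beta}\sup_{\Sigma_{\mathbf x},\Sigma_{\mathbf w},\,\beta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|_2^2,\qquad
\mathcal R_{\rm gen}=\inf_{\hat\beta}\sup_{\Sigma_{\mathbf x},\Sigma_{\mathbf w},\,\beta_0\in\Theta}\mathbb E_g\mathbb E\|\hat\beta-g\beta_0\|_2^2 .$$

**Theorem 4** *Let $m,n\ge1$.*

*(i) Fix $a\in(0,1/2)$. Let $p$ be sufficiently large, $p^a\le s\le p^{1-a}$ and $n\le p^{1-a}$. On $\Theta_s$, with constants depending only on $a$,*
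$$\mathcal R_{\rm worst}\asymp\min\Big\{1,\frac{s\log p}n+\frac{s\log p}m\Big\},\qquad \mathcal R_{\rm gen}\asymp\min\Big\{1,\frac{s\log p}n+\frac{\log p}m\Big\}.$$

*(ii) Let $d$ be sufficiently large, $1\le r\le d/64$ and $n\le d^2/\log^4d$. On $\Theta_r$, with absolute constants,*
$$\mathcal R_{\rm worst}\asymp\min\Big\{1,\frac{rd}n+\frac{rd}m\Big\},\qquad \mathcal R_{\rm gen}\asymp\min\Big\{1,\frac{rd}n+\frac1m\Big\}.$$

*The lower bounds hold without the restrictions on $n$.*

*Proof.* Write $\omega^2$ for $s\log p$ or $rd$, as appropriate.

**Upper bounds.** If the claimed rate exceeds a small constant, use $\hat\beta=0$. Otherwise, project the estimator (3.2) onto the unit ball, so that the exceptional event contributes $O(p^{-2})$. The generic bounds are then (3.5) and (3.6).

For the worst case take $|||F|||=\sup_{v,v'\in T}|v^TFv'|$. Since $\beta^*\in T$, (3.3) and (F1) give $\|F\beta^*\|_T\le|||F|||\le C\omega/\sqrt N$, and Lemmas 1 and 2 apply.

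**Two tools.** If $\Sigma_{\mathbf x}+\Sigma_{\mathbf w}=2I$, the law of $(Z,\mathbf y)$ depends only on

$$\gamma=\Sigma_{\mathbf x}\beta^*\quad\text{and}\quad\langle\gamma,\beta^*\rangle. \tag{5.8}$$

Models that share these two quantities can be distinguished only through $W_0$. We also need a packing lemma.

**Lemma 6** *Let $B\ne0$ be an $r\times r$ matrix and let $d'\ge\max(3,r+1)$. There are $r$-frames $E_1,\dots,E_M$ in $\mathbb R^{d'}$ with $\|(E_j-E_k)B\|_F\ge\|B\|_F$ for $j\ne k$, and $\log M\ge cd'\|B\|_F^2/\|B\|_{\rm op}^2$.*

*Proof of Lemma:* For fixed $E'$, the event $\|(E-E')B\|_F<\|B\|_F$ says that $\langle E,E'BB^T\rangle>\|B\|_F^2/2$. For uniform $E$, this inner product is centered and $\|B\|_{\rm op}\|B\|_F$-Lipschitz. By (F2) the event has probability at most $\exp(-cd'\|B\|_F^2/\|B\|_{\rm op}^2)$. For a maximal separated set, these events cover all frames. ∎

**The terms $\omega^2/n$ and $\omega^2/m$.** For $\tau\le1/8$ there are $\beta_j=\theta+\delta_j\in\Theta$, $j\le M$, such that
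$$\tfrac12\le\|\theta\|_2\le1,\qquad \delta_j\perp\theta,\qquad \|\delta_j\|_2\le\tau,\qquad \|\delta_j-\delta_k\|_2\ge c\tau\ \ (j\ne k),\qquad \log M\ge c\omega^2 .$$
In the sparse case, let $\theta$ equal $s^{-1/2}$ on $h=\lfloor s/2\rfloor$ coordinates. Let $\delta_j$ equal $\tau s^{-1/2}$ on the members of a Varshamov–Gilbert family of $h$-subsets of the other coordinates. In the low rank case, fix $r$-frames $U,V$ and take $\theta=UV^T/(2\sqrt r)$ and $\delta_j=\tau E_jV^T/\sqrt r$. Here the $E_j$ are orthogonal to $U$ and come from Lemma 6 with $B=I$.

First let $\Sigma_{\mathbf x}=\Sigma_{\mathbf w}=I$. For every $g$, the hypotheses $g\beta_j$ have pairwise divergences at most $Cn\tau^2$. Choose $\tau^2=c\min(1,\omega^2/n)$, apply (F3), and average over $g$. Both risks are at least $c\min(1,\omega^2/n)$.

Next pair $\beta_j$ with
$$\Sigma_{\mathbf x}=\Big(I+\frac{\theta\delta_j^T+\delta_j\theta^T}{\|\theta\|_2^2}\Big)^{-1},\qquad\Sigma_{\mathbf w}=2I-\Sigma_{\mathbf x}.$$
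These covariances are admissible, and the quantities (5.8) equal $\theta$ and $\|\theta\|_2^2$ for every $j$. The divergences are therefore at most $Cm\tau^2$. Thus $\mathcal R_{\rm worst}\ge c\min(1,\omega^2/m)$.

This last construction ties the covariances to the parameter, so it does not bound $\mathcal R_{\rm gen}$. In the remaining two constructions they are independent.

**The term $1/m$ for low rank matrices.** Let $P$ be a uniformly rotated symmetric orthogonal $d\times d$ matrix with $|\operatorname{tr}P|\le1$. For $\tau\le1/4$, let $\Sigma_{\mathbf x}$ and $\Sigma_{\mathbf w}$ be left multiplication by $I+\tau P$ and $I-\tau P$. Let $\beta^*=UV^T/\sqrt r$, with uniform $r$-frames $U,V$ independent of each other and of $P$. We bound the Bayes risk for each fixed $V$.

Let $\mathcal R(P,U)$ be the risk of a given estimator, and put $f(P,U)=\mathbb E_O\mathcal R(OPO^T,OU)$ with $O$ uniform on $O(d)$. The Bayes risk equals $\mathbb Ef(P,U)$, and $f(QPQ^T,QU)=f(P,U)$ for every orthogonal $Q$.

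The diagonal entries of $U^TPU$ have second moment at most $2/d$, and the others at most $1/(d-1)$. So $\mathbb E\|U^TPU\|_F^2\le2r^2/d\le r/32$. With probability at least $1/2$ we therefore have $\|U^TPU\|_F\le\sqrt r/4$. Fix such a pair $(P,U)$.

Put $A=(I+\tau P)U$, and let $\Pi$ project onto its range. Since $A^TPU=U^TPU+\tau I$,
$$\|\Pi PU\|_F\le\frac{\|U^TPU+\tau I\|_F}{1-\tau}\le\frac23\sqrt r .$$
Also $(I-\Pi)U=-\tau(I-\Pi)PU$. We can thus write $(I-\Pi)U=EB$, where $E$ is an $r$-frame orthogonal to $A$, $\|B\|_{\rm op}\le\tau$ and $\|B\|_F^2\ge\frac59\tau^2r$.

Lemma 6 gives frames $E_1,\dots,E_M$ orthogonal to $A$, with $\log M\ge crd$. Choose orthogonal matrices $Q_j$ with $Q_jE=E_j$ that act as the identity on the orthogonal complement of $\operatorname{span}(E,E_j)$. Then $Q_jA=A$ and $\operatorname{rank}(Q_j-I)\le2r$.

The hypotheses $(P_j,U_j)=(Q_jPQ_j^T,Q_jU)$ have three properties.

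- They share the quantities (5.8), because $(I+\tau P_j)U_j=A$ and $\langle A,U_j\rangle=\langle A,U\rangle$.
- Their parameters are $c\tau$-separated, because $U_j-U_k=(E_j-E_k)B$.
- Their divergences are at most $Cmd\tau^2\|P_j-P_k\|_F^2\le Cm\tau^2rd$.

These properties survive a common rotation $O$. Choose $\tau^2=c/m$, apply (F3) for each $O$, and average. This gives
$$f(P,U)=\frac1M\sum_jf(P_j,U_j)\ge\frac cm .$$

**The term $\log p/m$ for sparse vectors.** Let $P$ be the adjacency matrix of a uniform matching with $\lfloor p/2\rfloor$ pairs. For $\tau\le1/4$, put $\Sigma_{\mathbf x}=I+\tau P$ and $\Sigma_{\mathbf w}=I-\tau P$. With $b=s^{-1/2}$, let $\beta_0$ have $h=\lfloor s/2\rfloor$ entries equal to $b$, another $h$ equal to $\tau b$, and the rest zero. Draw $\beta^*=g\beta_0$ independently of $P$.

Consider two types of matched pair $(j,k)$:

- Type 1: $(\beta^*_j,\beta_k^*)=(0,b)$, so that $(\gamma_j,\gamma_k)=(\tau b,b)$.
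- Type 2: $(\beta^*_j,\beta_k^*)=(\tau b,0)$, so that $(\gamma_j,\gamma_k)=(\tau b,\tau^2b)$.

The value $\gamma_j$ is the same in both types, although $\beta_j^*$ is not. Let $J$ collect the first members of these pairs. Let $H=H_1\cup H_2$ collect the second members, by type, and let $\phi:J\to H$ be the matching between them.

With probability tending to one, $|H_1|,|H_2|\ge s/10$. Indeed, about half of the entries of each magnitude are positive, and the expected number of nonzero entries not matched to a zero is $O(s^2/p)=o(s)$. We work on this event.

Let $\mathcal F$ consist of $J$, $H$, $|H_2|$ and the restrictions of $P$ and $\beta^*$ to the complement of $J\cup H$. Given $\mathcal F$, each choice of $(H_2,\phi)$ corresponds to exactly one pair $(P,\beta^*)$, and these pairs are equally likely. So $H_2$ and $\phi$ are conditionally independent and uniform.

Reveal $\mathcal F$ and $H_2$ to the estimator. They determine (5.8), so $(Z,\mathbf y)$ carries no further information. Given $\mathcal F$, the law of $W_0$ depends only on $\phi$. Hence the posterior of $\phi$ depends only on $(\mathcal F,W_0)$.

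Let $\phi'$ be an independent draw from that posterior. Given $\mathcal F$, the set $H_2$ is independent of $(\phi,\phi')$. For $j\in J$ we have $\beta_j^*=\tau b\,\mathbf 1\{\phi(j)\in H_2\}$. Its expected posterior variance is half the expected squared difference of two posterior draws, namely

$$\tau^2b^2\,\frac{|H_1||H_2|}{|H|(|H|-1)}\ \mathbb P\big(\phi(j)\ne\phi'(j)\mid\mathcal F\big). \tag{5.9}$$

Composing $\phi$ with the transposition of $k$ and $k'$ couples the conditional laws given $\phi(j)=k$ and given $\phi(j)=k'$. It changes at most eight entries of $P$. By convexity of the divergence, the corresponding laws of $W_0$ have divergence at most $Cm\tau^2$.

Choose $\tau^2=c\min(1,\log s/m)$. By (F3), applied to the test $\phi'(j)$ among the $|H|\ge s/5$ values of $\phi(j)$, the probability in (5.9) is at least $1/2$. Summing (5.9) over $j\in J$ gives Bayes risk at least $c\tau^2$. Since $\log s\ge a\log p$, the proof is complete. ∎

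## 6 CONCLUSION

The Gaussian width determines how many regression samples are needed, and it also determines the number of noise samples for worst-case sparse and low rank parameters. For generic parameters the second number is much smaller. Under the conditions of Theorem 4 it is logarithmic in the dimension for sparse vectors and independent of the dimension for low rank matrices, and convex estimators attain the optimal rates.

Three questions remain. For a general norm, the seminorm of Theorem 3 need not be efficiently computable, and the lower bound there covers only the covariance step. We have not determined the minimax rates when $n$ is comparable to $p$ or larger. Finally, we do not know whether Corollary 1 extends to noise that is stronger than the design.
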